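# Logarithmic-Time Inference in Probabilistic Networks by Halving a String

Claude

*Autonomous unpublished manuscript*

## Abstract

A singly connected Bayesian network with $N$ nodes can be preprocessed in linear time so that absorbing evidence and computing a posterior marginal each take $O(\log N)$ time. This theorem is due to Delcher, Grove, Kasif and Pearl, and our goal is to give it a short proof. We write the network as a string of matrices and brackets. We evaluate the string by cutting it in the middle, simplifying each half, and simplifying again where the halves meet. The result is a formula of logarithmic height. An update walks up this formula, and a query walks down it carrying two vectors. The proof uses neither tree contraction nor weighted search trees. It recovers the original worst-case bounds for causal trees, and improves their dependence on domain size for join trees and polytrees.

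## 1. Introduction

A Bayesian network that monitors a changing system is consulted many times, and usually little of the evidence changes between consultations. It is therefore natural to treat the network as a data structure with two operations.

1. **Update-Node:** Replace the evidence about one variable.
2. **Query-Node:** Return the distribution of one variable, conditioned on all current evidence.

With ordinary message passing (Pearl, 1988), one of the two takes time linear in the number $N$ of nodes. Delcher, Grove, Kasif, and Pearl (1996) showed that both can be made logarithmic. For a causal tree whose variables take at most $k$ values, they obtain updates in $O(k^3\log N)$ time and queries in $O(k^2\log N)$ time, after preprocessing that is linear in $N$. The bounds are deterministic and hold in the worst case. In this paper we prove this theorem from first principles.

The original proof makes the tree binary and contracts it in rounds. It verifies that contraction preserves two kinds of messages, and then recovers these messages by a case analysis over the rounds. Later work on adaptive inference is also based on contraction (Acar, Ihler, Mettu, & Sümer, 2007, 2008; Sümer, Acar, Ihler, & Mettu, 2011). The other standard method for dynamic computation on trees splits the tree into paths and keeps each path in a search tree biased by subtree sizes (Sleator & Tarjan, 1983; Cohen & Tamassia, 1995).

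Our argument rests on two observations. First, the probability of the evidence is given by a string of $O(N)$ matrices and brackets, with the brackets nested at most $\log N$ deep. Second, plain halving turns such a string into a formula of height $O(\log N)$, even though the cuts ignore the brackets. Subtree sizes are used only to decide which child of each node is written last.

Section 2 builds the formula and compares the construction with earlier ones. Section 3 gives the two operations, completing the proof, and Section 4 works an example. Sections 5 and 6 apply the same algorithm to join trees and polytrees. For polytrees with at most $p$ parents per node, updates take $O((k^{p+1}+k^3)\log N)$ time and queries take $O(k^{p+1}\log N)$. The original bounds are $O(k^{p+3}\log N)$ and $O(k^{p+2}\log N)$.

As in the original paper, an arithmetic operation has unit cost. Logarithms are to base 2, and we assume $N,k\ge2$.

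## 2. Causal Trees

A causal tree is a rooted tree in which each node $v$ carries a variable $x_v$, with at most $k$ values, and a matrix

$$M_v(a,b)=\Pr(x_v=b\mid x_{\mathrm{parent}(v)}=a).$$

We give the root an imaginary parent with a single value, so that its matrix is one row, the prior. A node may have any number of children.

The evidence at $v$ is a likelihood vector $e_v$. It is all ones if nothing has been observed, and the indicator of $b$ if the value $b$ has been observed. Let $\mathrm{Diag}(y)$ be the diagonal matrix with diagonal $y$, and put $A_v=M_v\cdot\mathrm{Diag}(e_v)$. The *weight* of an assignment $x$ to all the variables is

$$\prod_v A_v(x_{\mathrm{parent}(v)},x_v).$$

Let $Z$ be the total weight of all assignments, and let $Z_v(b)$ be the total weight of those with $x_v=b$. Provided the evidence is possible ($Z>0$), the posterior distribution of $x_v$ is the vector $Z_v$ divided by the sum of its entries. A query therefore only has to find $Z_v$. Our method for doing so works for arbitrary matrices $A_v$.

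We write $\mathbf 1$ for an all-ones column of the appropriate length. We write $*$ for the componentwise product of vectors, whether they are rows or columns.

### 2.1 The Network As A String

For a matrix $X$, define

$$[X]=\mathrm{Diag}(X\cdot\mathbf 1).$$

List the children $c_1,\dots,c_d$ of each node $v$ so that one with the largest subtree comes last. Define a string of *letters* (names of matrices) and brackets by

$$W_v=A_v\,[W_{c_1}]\cdots[W_{c_{d-1}}]\;W_{c_d},$$

with $W_v=A_v$ for a leaf. Note that the last child is not bracketed. Reading juxtaposition as matrix multiplication, we have

$$W_v\cdot\mathbf 1=A_v\cdot\big((W_{c_1}\cdot\mathbf 1)*\cdots*(W_{c_d}\cdot\mathbf 1)\big).$$

Once $x_v$ is fixed, the subtrees of its children can be summed over separately. So, by induction, entry $a$ of $W_v\cdot\mathbf 1$ is the total weight of the assignments to the subtree of $v$ when its parent has value $a$. In particular, the string $W$ of the root satisfies $W\cdot\mathbf 1=Z$.

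The letter $A_v$ is enclosed in one pair of brackets for each step on the path from the root to $v$ that enters a child other than the last. Each such step at least halves the size of the subtree. We have shown:

**Lemma 1:** The string $W$ satisfies $W\cdot\mathbf 1=Z$ and has at most $3N$ symbols. Each $A_v$ occurs in it exactly once, inside at most $\log N$ pairs of brackets.

One traversal of the tree finds the subtree sizes and a second writes out $W$, in $O(N)$ time altogether.

### 2.2 The Reduce Operation

We simplify strings by steps of two kinds. Here $X$ and $Y$ are single letters and $G$ is a new letter.

- A *product step* replaces $XY$ by $G$ and records the equation $G=X\cdot Y$.
- A *bracket step* replaces $[X]$ by $G$ and records the equation $G=\mathrm{Diag}(X\cdot\mathbf 1)$.

Figure 1 gives the order of the steps. The brackets in its argument need not match.

> *FUNCTION* Reduce$(s)$
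>
> 1. If $s$ is a single symbol, return it.
> 2. Cut $s$ into halves $s_1s_2$ whose lengths differ by at most one.
> 3. Concatenate Reduce$(s_1)$ and Reduce$(s_2)$, perform steps until none is possible, and return the result.

Figure 1: The preprocessing function.

Run Reduce$(W)$. Viewed within the whole string, each step leaves a well-formed expression with the same value, because matrix multiplication is associative. A well-formed expression other than a single letter always admits a step: look at an innermost pair of brackets, or at the whole string if there are none. Hence the output is one letter, with the value of $W$.

No letter is consumed twice, so the recorded equations form a tree. We call it the *formula* $F$. Its leaves are the $A_v$, its internal nodes correspond to the steps, and its root is the output letter.

To bound the height of $F$, consider the steps performed in line 3 of one call, after both recursive calls have returned. Neither reduced half admits a step by itself, so the first step, if there is one, spans the cut. The string then consists of a prefix of the first reduced half, the new letter, and a suffix of the second. The next step must consume this new letter, and it leaves a string of the same form. Thus:

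1. *Every step of the call, after the first, consumes the letter made by the preceding step.*
2. *The call never performs three product steps in succession.* By the first observation, that would require four adjacent letters. But neither reduced half contains two adjacent letters, and at most one new letter stands between them.

Now follow the path in $F$ from a leaf $A_v$ to the root. Its steps belong to calls whose arguments contain $A_v$, and at most $\lceil\log 3N\rceil$ of these calls reach line 3. By the first observation, the steps that the path takes from any one call are consecutive. By the second, if $b$ of them are bracket steps, then at most $2(b+1)$ are product steps, making at most $3b+2$ in all. Each bracket step on the path removes a pair that enclosed $A_v$, so the numbers $b$ sum to at most $\log N$. The length of the path is therefore at most

$$3\log N+2\lceil\log 3N\rceil\;\le\;5\log N+6.$$

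Finally, there are fewer than $6N$ calls, and there are fewer than $3N$ steps because each step shortens the string. Keep the strings as doubly linked lists. A concatenation then takes constant time. So does finding the next step, which can only be at the cut or at the newest letter. This proves:

**Lemma 2:** In $O(N)$ time, Reduce$(W)$ constructs a formula $F$ for $W$ with $O(N)$ nodes and height at most $5\log N+6$. Each $A_v$ labels exactly one leaf.

Several ideas used here come from earlier work. Delcher et al. (1996) express a componentwise product by a diagonal matrix when they derive their Rake operation, which adapts the tree contraction of Miller and Reif (1985). Singling out the largest child is the heavy-path idea (Sleator & Tarjan, 1983). Cutting a bracket string without regard to its structure is familiar in parallel parsing and parallel tree reduction (Bar-On & Vishkin, 1985; Kakehi, Matsuzaki, Emoto, & Hu, 2006; Levien, 2022). That expressions can be rearranged to logarithmic depth is classical (Brent, 1974), and Bryant, Scornavacca, and Swofford (2026) use a decomposition of logarithmic height to update phylogenetic likelihoods.

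The closest method we know maintains matrix products along heavy paths. It is in the spirit of Cohen and Tamassia (1995), and is programming folklore under the names "dynamic DP" and "static top trees." There each path has its own search tree. Ordinary balanced trees give only $O(\log^2N)$, so the trees are biased by weight. One then shows that their depths telescope and, for linear preprocessing, that the weighted splitting points can be found quickly enough. Here a single unweighted recursion serves all paths at once, and linear time follows from counting symbols. Unlike contraction, it also needs no selection of non-interfering nodes and no intermediate networks. We do not know of an earlier proof that combines largest-child-last order with unweighted halving in this way.

## 3. Performing Updates And Queries

The data structure is the formula $F$, with the current value of every letter stored at its node. These matrices have at most $k$ rows and columns. They occupy $O(k^2N)$ space and are computed initially, from the leaves up, in $O(k^3N)$ time. We keep parent pointers in $F$, and a pointer from each $v$ to the leaf $A_v$.

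### 3.1 Updates

When $e_v$ changes, we recompute $A_v$ and then each of its ancestors in $F$. No other letter depends on $A_v$. Each equation costs $O(k^3)$, so the total is $O(k^3\log N)$. A change to the table $M_v$ is handled in the same way.

### 3.2 Queries

To find $Z_v$ we walk from the root of $F$ down to $A_v$. At the current letter $G$ we hold a row $\ell$ and a column $r$ such that

$$Z=\ell\cdot G\cdot r.$$

By Lemma 1, this holds at the root with $\ell=(1)$ and $r=\mathbf 1$. Figure 2 shows how to descend.

> *FUNCTION* Query-Node$(v)$
>
> Start at the root of $F$ with $\ell=(1)$ and $r=\mathbf 1$. Until the current letter $G$ is $A_v$:
>
> - If $G=X\cdot Y$ and the path to $A_v$ enters $X$, set $r\leftarrow Y\cdot r$ and move to $X$.
> - If $G=X\cdot Y$ and the path enters $Y$, set $\ell\leftarrow\ell\cdot X$ and move to $Y$.
> - If $G=[X]$, set $\ell\leftarrow\ell*r$, then set $r\leftarrow\mathbf 1$ and move to $X$.
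>
> Return $(\ell\cdot A_v)*r$, normalized to sum to one.

Figure 2: The query function.

The first two moves preserve the equation by associativity. The third preserves it because

$$\ell\cdot\mathrm{Diag}(X\cdot\mathbf 1)\cdot r=\sum_a\ell(a)\,r(a)\,(X\cdot\mathbf 1)(a)=(\ell*r)\cdot X\cdot\mathbf 1.$$

We thus arrive at $Z=\ell\cdot A_v\cdot r$. The vectors $\ell$ and $r$ were computed from letters off the path, none of which depends on $A_v$. So the equation remains true, with the same $\ell$ and $r$, for the network in which all columns of $A_v$ except column $b$ are set to zero. The total weight of that network is $Z_v(b)$. Hence

$$Z_v(b)=(\ell\cdot A_v)(b)\;r(b),$$

and the function returns the posterior distribution of $x_v$. (Reading marginals off as coefficients of $Z$ is the differential view of inference developed by Darwiche, 2003.)

Each move needs at most one product of a matrix and a vector, and so costs $O(k^2)$. Together with Lemma 2, this completes the proof of the theorem of Delcher et al.

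**Theorem 3:** A causal tree with $N$ nodes and at most $k$ values per variable can be preprocessed deterministically, in $O(k^3N)$ time and $O(k^2N)$ space, so that Update-Node takes $O(k^3\log N)$ time and Query-Node takes $O(k^2\log N)$ time in the worst case.

## 4. Example

Let node 1 have children 2 and 3, and let node 3 have children 4 and 5. Then

$$W=A_1\,[A_2]\,A_3\,[A_4]\,A_5.$$

Two levels of halving give four pieces, none of which admits a step:

$$A_1\,[\,A_2\qquad\quad ]\,A_3\qquad\quad [\,A_4\qquad\quad ]\,A_5.$$

Joining the first two records $G_1=[A_2]$, $G_2=A_1\cdot G_1$ and $G_3=G_2\cdot A_3$. Joining the last two records $G_4=[A_4]$ and $G_5=G_4\cdot A_5$. The outermost call records $G_6=G_3\cdot G_5$.

New evidence at node 4 causes $A_4$, $G_4$, $G_5$ and $G_6$ to be recomputed. A query at node 4 visits the same letters in the opposite order, and the pair $(\ell,r)$ takes the values

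$$\big((1),\mathbf 1\big),\qquad(G_3,\mathbf 1),\qquad(G_3,\;A_5\cdot\mathbf 1),\qquad\big(G_3*(A_5\cdot\mathbf 1),\;\mathbf 1\big).$$

The result is $Z_4=\big(G_3*(A_5\cdot\mathbf 1)\big)\cdot A_4$.

## 5. Join Trees

A join tree (Lauritzen & Spiegelhalter, 1988) is a tree whose $N$ nodes are sets of variables, called *cliques*, such that the cliques containing any one variable form a connected subtree. The joint distribution is a product of tables $\phi_C$, one for each clique $C$. Suppose that a clique has at most $n$ variables and that adjacent cliques share at most $c\le n$. Put $K=k^n$ and $L=k^c$.

A *state* of a clique is an assignment to its variables. Give each variable a home clique containing it, and let $e_C(t)$ be the product, in state $t$, of the likelihoods of the variables whose home is $C$. Root the tree anywhere, taking the empty clique as the imaginary parent of the root. For a state $s$ of the parent of $C$ and a state $t$ of $C$, set

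$$A_C(s,t)=\begin{cases}\phi_C(t)\,e_C(t)&\text{if $s$ and $t$ agree on their shared variables,}\\0&\text{otherwise.}\end{cases}$$

By connectedness, a choice of states that agree along every edge is the same thing as an assignment to all the variables. Its weight is its probability times the likelihood of the evidence, and every other choice has weight zero. Our algorithm therefore finds the posterior distribution of any clique. A further $O(K)$ additions give that of any one of its variables.

It remains to store the matrices economically. Delcher et al. keep them in factored form. We do the same, and also use the sparsity of the factors. Each letter has at most $K$ rows and columns, and is stored either as a diagonal matrix or as a triple $J\cdot H\cdot P$ in which

- $J$ has at most one nonzero entry in each row,
- $H$ has at most $L$ rows and $L$ columns, and
- $P$ has at most one nonzero entry in each column.

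Only the nonzero entries of $J$ and $P$ are stored, with their positions.

The leaf $A_C$ is such a triple. Let $\sigma$ range over the assignments to the variables that $C$ shares with its parent. Take $H$ to be the identity, $J(s,\sigma)=1$ when $s$ restricts to $\sigma$, and $P(\sigma,t)=\phi_C(t)e_C(t)$ when $t$ restricts to $\sigma$. All other entries of $J$ and $P$ are zero. The restrictions and $e_C$ can be tabulated one variable at a time, in $O(k+k^2+\cdots+k^n)=O(K)$ time.

A matrix in either form can be copied, or multiplied by a vector on either side, in $O(K+L^2)$ time. This bounds the cost of a query move, and also that of a bracket step, whose result is diagonal. In a product step, a diagonal factor just rescales the rows of $J$, the columns of $P$, or another diagonal. For two triples we use

$$(J\cdot H\cdot P)\cdot(J'\cdot H'\cdot P')=J\cdot\big(H\cdot(P\cdot J')\cdot H'\big)\cdot P'.$$

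Here $P\cdot J'$ is the sum, over at most $K$ indices $t$, of column $t$ of $P$ times row $t$ of $J'$. Each term has at most one nonzero entry, so the sum takes $O(K+L^2)$ time. The other two multiplications take $O(L^3)$, and the result is again a triple. We conclude:

**Theorem 4:** After $O((K+L^3)N)$ preprocessing time, a join tree supports Update-Node in $O((K+L^3)\log N)$ time and Query-Node in $O((K+L^2)\log N)$ time.

Since $L\le K$, these bounds imply the original ones, which are $O(KL^2\log N)$ and $O(KL\log N)$.

## 6. Polytrees

A polytree is a Bayesian network whose underlying undirected graph is a tree. Suppose each node has at most $p\ge1$ parents. We use the standard join tree of families: keep the same undirected tree, and replace each node $v$ by the clique $C_v=\{v\}\cup\mathit{parents}(v)$, whose table is the conditional distribution of $v$ given its parents.

The cliques containing $u$ are those of $u$ and of its children. They form a star, so this is a join tree. For an edge $u\to v$ we have $C_u\cap C_v=\{u\}$, since $v$ is not a parent of $u$ and a common parent would close an undirected cycle. Theorem 4 thus applies with $K=k^{p+1}$ and $L=k$.

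**Corollary 5:** After $O((k^{p+1}+k^3)N)$ preprocessing time, a polytree supports Update-Node in $O((k^{p+1}+k^3)\log N)$ time and Query-Node in $O(k^{p+1}\log N)$ time.

## 7. Summary

We have proved the logarithmic bounds of Delcher et al. for causal trees, join trees and polytrees with one construction. Writing the largest child last gives a string with shallow brackets, and halving that string gives a shallow formula. Each operation then follows a single path in the formula. No dummy nodes are added, and evidence may be placed at any node.

Like the original theorem, ours concerns a network of fixed shape. Insertion and deletion of edges, which Acar et al. (2007, 2008) support in expected logarithmic time, can change which child is largest. We leave open whether they admit an equally short treatment.

## References

Acar, U. A., Ihler, A. T., Mettu, R. R., & Sümer, Ö. (2007). Adaptive Bayesian inference. In *Advances in Neural Information Processing Systems 20*, pp. 1441–1448.

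Acar, U. A., Ihler, A. T., Mettu, R. R., & Sümer, Ö. (2008). Adaptive inference on general graphical models. In *Proc. 24th Conference on Uncertainty in Artificial Intelligence*. arXiv:1206.3234.

Bar-On, I., & Vishkin, U. (1985). Optimal parallel generation of a computation tree form. *ACM Trans. on Programming Languages and Systems*, *7*(2), 348–357.

Brent, R. P. (1974). The parallel evaluation of general arithmetic expressions. *Journal of the ACM*, *21*(2), 201–206.

Bryant, D., Scornavacca, C., & Swofford, D. (2026). LvD: A new algorithm for computing the likelihood of a phylogeny. arXiv:2601.19064.

Cohen, R. F., & Tamassia, R. (1995). Dynamic expression trees. *Algorithmica*, *13*(3), 245–265.

Darwiche, A. (2003). A differential approach to inference in Bayesian networks. *Journal of the ACM*, *50*(3), 280–305.

Delcher, A. L., Grove, A. J., Kasif, S., & Pearl, J. (1996). Logarithmic-time updates and queries in probabilistic networks. *Journal of Artificial Intelligence Research*, *4*, 37–59. arXiv:cs/9602102.

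Kakehi, K., Matsuzaki, K., Emoto, K., & Hu, Z. (2006). A practicable framework for tree reductions under distributed memory environments. Tech. rep. METR 2006-64, University of Tokyo.

Lauritzen, S. L., & Spiegelhalter, D. J. (1988). Local computations with probabilities on graphical structures and their application to expert systems. *J. Royal Statistical Soc. Ser. B*, *50*, 157–224.

Levien, R. (2022). Fast GPU bounding boxes on tree-structured scenes. arXiv:2205.11659.

Miller, G. L., & Reif, J. H. (1985). Parallel tree contraction and its application. In *Proc. 26th IEEE Symposium on Foundations of Computer Science*, pp. 478–489.

Pearl, J. (1988). *Probabilistic Reasoning in Intelligent Systems*. Morgan Kaufmann.

Sleator, D. D., & Tarjan, R. E. (1983). A data structure for dynamic trees. *Journal of Computer and System Sciences*, *26*(3), 362–391.

Sümer, Ö., Acar, U. A., Ihler, A. T., & Mettu, R. R. (2011). Adaptive exact inference in graphical models. *Journal of Machine Learning Research*, *12*, 3147–3186.
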